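# Optimal Weak to Strong Learning with Any Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsen and Ritzert proved that a binary weak learner with advantage $\gamma$ and a base class of VC-dimension $d$ can be boosted to error $\varepsilon$ from $O((d\gamma^{-2}+\ln(1/\delta))/\varepsilon)$ samples. We extend their theorem to every label set. For $K$ labels and Natarajan dimension $d$, their argument loses a factor $\ln K$ in the leading term. We give a polynomial-time booster that uses only $O((d\gamma^{-2}+d\gamma^{-1}\ln K+\ln(1/\delta))/\varepsilon)$ samples, so the binary bound holds for up to $e^{1/\gamma}$ labels. A matching lower bound applies to every booster that works by reweighting its training data. For learners that know the base class, the middle term becomes the DS-dimension, with no dependence on $\gamma$, and this too is optimal. The results extend to weak learners of accuracy below $1/2$, which are boosted to list learners.

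## 1 Introduction

Boosting builds an accurate classifier out of inaccurate ones. Schapire [26] showed that this is possible, and AdaBoost [18] made it practical. The amount of training data it requires was determined by Larsen and Ritzert [23]. Suppose a weak learner achieves accuracy $1/2+\gamma$ on every distribution, using binary hypotheses from a class $\mathcal H$ of VC-dimension $d$. Then
$$O\left(\frac{d}{\varepsilon\gamma^2}+\frac{\ln(1/\delta)}{\varepsilon}\right)\tag{1}$$
samples suffice for error $\varepsilon$ with probability $1-\delta$, and this is tight when $d=\Omega(\ln(1/\gamma))$. Larsen [22] obtained the same bound with bagging. Da Cunha, Larsen and Zou [13] refined it using the $\gamma$-VC dimension of Alon et al. [2].

These results concern two labels, although the same weak learning condition has been used for $K$ labels since AdaBoost.M1 [18]. One can apply the proof of (1) to the indicators of correct predictions. This replaces the VC-dimension by the graph dimension $d_{\rm G}$, which can be as large as $\Theta(d\ln K)$ for a class of Natarajan dimension $d$. The resulting bound is
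$$O\left(\frac{d\ln K}{\varepsilon\gamma^2}+\frac{\ln(1/\delta)}{\varepsilon}\right).\tag{2}$$
We know of no better bound in these parameters. Work on multiclass boosting [8, 9, 10, 24] has mainly studied which weak learning conditions permit boosting and what they cost, without matching sample complexity bounds of this form. Must the cost of many labels multiply the cost $\gamma^{-2}$ of a small advantage?

We show that it need not. Our first result is an efficient booster that uses
$$O\left(\frac{d}{\varepsilon\gamma^2}+\frac{d\ln K}{\varepsilon\gamma}+\frac{\ln(1/\delta)}{\varepsilon}\right)$$
samples. This improves the leading term of (2) by a factor of order $\min\{\ln K,1/\gamma\}$, and no booster that reweights its training data can do better. Our second result is that a learner that knows $\mathcal H$ needs, in the worst case,
$$\Theta\left(\frac{d}{\varepsilon\gamma^2}+\frac{d_{\rm DS}}{\varepsilon}+\frac{\ln(1/\delta)}{\varepsilon}\right)$$
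samples, where $d_{\rm DS}=O(d\ln K)$ is the DS-dimension. For $K=2$ both bounds reduce to (1). For large $K$, knowing the base class saves a factor of order $1/\gamma$ or more.

### 1.1 Weak and strong learning with many labels

Let $c:\mathcal X\to\mathcal Y$ be an unknown concept, where $K=|\mathcal Y|$ may be infinite, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. We make the usual measurability assumptions. Fix an integer $k\ge1$ and put $q=k+1$. The classic setting is $k=1$. All implicit constants depend only on $k$.

**Definition 1.** Let $0<\gamma\le1/2$. A *$(k,\gamma)$-weak learner* for $c$ with base class $\mathcal H$ receives a finitely supported distribution $Q$ and the labels $c(x)$ on its support. It returns an $h\in\mathcal H$ with
$$\Pr_{x\sim Q}[h(x)=c(x)]\ge 1/q+\gamma .$$
It may be randomized, independently in each call.

As in [23], a weak learner that takes i.i.d. samples and succeeds with constant probability is put in this form by repeating it until the inequality holds.

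**Definition 2.** A *strong learner* with sample complexity $m(\varepsilon,\delta)$ receives that many labeled i.i.d. samples from an arbitrary unknown distribution $\mathcal D$. It outputs a map $g$ from $\mathcal X$ to lists of at most $k$ labels such that $\Pr_{x\sim\mathcal D}[c(x)\notin g(x)]\le\varepsilon$ with probability at least $1-\delta$.

For $k=1$ the output is an ordinary classifier. That lower accuracies can be boosted to lists was shown in [8, 9]. The list size cannot be reduced when $1/q+\gamma\le1/k$, since $k$ constant hypotheses then weakly learn every concept with $k$ labels.

A strong learner is a *reweighting booster* if its only access to $\mathcal H$ is to call the weak learner on distributions over the training data and to evaluate the returned hypotheses. It may know $\mathcal X$, $\mathcal Y$ and all numerical parameters. AdaBoost and the algorithms of [13, 22, 23] are of this kind.

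We define the dimensions [11, 16] also for partial functions, which may take a value $\star\notin\mathcal Y$. The *trace* of a class $\mathcal F$ on $x_1,\dots,x_n$ is the set of vectors $(f(x_1),\dots,f(x_n))$ with $f\in\mathcal F$ that contain no $\star$.

- $\mathrm{Nat}_\ell(\mathcal F)$ is the largest $n$ for which some trace contains a product of $n$ sets of size $\ell+1$.
- An *$\ell$-pseudo-cube* is a finite nonempty $V\subseteq\mathcal Y^n$ such that for every $v\in V$ and every $i$, at least $\ell$ members of $V$ differ from $v$ exactly in coordinate $i$. We write $\mathrm{DS}_\ell(\mathcal F)$ for the largest $n$ for which some trace contains one.

Let $d=\mathrm{Nat}_1(\mathcal H)\ge1$ be the Natarajan dimension and $d_{\rm DS}=\mathrm{DS}_1(\mathcal H)$. The graph dimension $d_{\rm G}$ is the supremum, over $f\in\mathcal Y^{\mathcal X}$, of the VC-dimension of the sets $\{x:h(x)=f(x)\}$ with $h\in\mathcal H$. One has $d\le d_{\rm DS}\le d_{\rm G}=O(d\ln K)$ [6, 16], and all three equal the VC-dimension when $K=2$.

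Our main upper bound is stated in terms of
$$\Lambda=\frac d{\gamma^2}+\frac{\min\{d\ln K,\ d_{\rm G}\ln(1/\gamma)\}}{\gamma}.$$

**Theorem 1.** There is a reweighting booster that, given a $(k,\gamma)$-weak learner, has sample complexity
$$m(\varepsilon,\delta)=O\left(\frac{\Lambda+\ln(1/\delta)}{\varepsilon}\right).$$
Its running time, and its number of weak learner calls and hypothesis evaluations, are polynomial in $m$ and $1/\gamma$.

The case $k=1$, $K=2$ is the main theorem of [23]. Each term of the minimum is tight.

**Theorem 2.** There is a constant $\alpha$ such that the following holds whenever $\gamma,\varepsilon,\delta\le1/\alpha$ and $d\ge\alpha\ln(1/\gamma)$.

1. Let $k<K<\infty$. A reweighting booster that works for all base classes with $K$ labels and Natarajan dimension at most $d$ needs $\Omega((d\gamma^{-2}+d\gamma^{-1}\ln K+\ln(1/\delta))/\varepsilon)$ samples, however many calls it makes.
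2. Let $\mathcal Y=\mathbb N$ and $d_{\rm G}\ge d$. A reweighting booster that makes at most $2^{d/20}$ calls, and works for all base classes with Natarajan dimension at most $d$ and graph dimension at most $d_{\rm G}$, needs $\Omega((d\gamma^{-2}+d_{\rm G}\gamma^{-1}\ln(1/\gamma)+\ln(1/\delta))/\varepsilon)$ samples.

Finally, we determine what is possible when $\mathcal H$ is known and running time is unrestricted.

**Theorem 3.** For every $\mathcal H$ there is a strong learner, valid for all concepts that have a $(k,\gamma)$-weak learner with base class $\mathcal H$, with sample complexity
$$O\left(\frac{d\gamma^{-2}+d_{\rm DS}+\ln(1/\delta)}{\varepsilon}\right).$$
For all $\gamma,\varepsilon,\delta,d$ as in Theorem 2 and all $d_{\rm DS}\ge d$, some class with at most these dimensions forces every learner to use this many samples, up to a constant factor.

Cohen et al. [12] and Pabbaraju [25] found a similar division of roles between $d$ and $d_{\rm DS}$ in agnostic learning, up to logarithmic factors.

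### 1.2 Main ideas and multiclass voters

A *voter* $\mu$ is a finitely supported distribution on $\mathcal H$. We write $\mu_x(y)=\Pr_{h\sim\mu}[h(x)=y]$. It has *margin $\gamma$* on $S$ if $\mu_x(c(x))\ge1/q+\gamma$ for all $x\in S$.

The proof of (1) has two steps. Voters with a margin are shown to reach a small constant error, and Hanneke's sub-sampling [19] then reduces the error to $\varepsilon$. We keep this plan, but both steps need changes.

Take $k=1$ and fix a rival label at each point. Call a vote *stray* if it goes to neither the correct label nor the rival. Where few votes are stray, the problem is almost binary and the Natarajan dimension governs it. Where many are stray, the class is richer, but the correct label must fall far below weight $1/2$ before the rival overtakes it. Our generalization bound balances these effects point by point.

**Theorem 4.** For every $\eta\in(0,1)$ there is an $\alpha=\alpha(k,\eta)$ with the following property. Fix $c$, $\mathcal D$ and, for each $x$, a set $Z(x)$ of at most $k$ labels other than $c(x)$. Let $r_x(\mu)$ be the weight that $\mu_x$ puts outside $Z(x)\cup\{c(x)\}$. If $m\ge\alpha(\Lambda+\ln(1/\delta))$, then with probability at least $1-\delta$ over $S\sim\mathcal D^m$, every voter with margin $\gamma$ on $S$ satisfies
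$$\Pr_{x\sim\mathcal D}\left[\mu_x(c(x))\le\frac1q-\frac{r_x(\mu)}{2q}\right]\le\eta.\tag{3}$$

To prove it, we estimate the stray weights from about $1/\gamma$ hypotheses drawn from $\mu$. Approximating $\mu$ itself, as in [27], would take about $1/\gamma^2$. We take a union bound over these small sketches and handle the rest by chaining. A related use of a voter's local variance appears in [21].

Theorem 4 needs the rivals to be fixed before the sample is drawn. We arrange this by combining the voters through an elimination tournament. A rival can then do harm only if it is strong in some branch of Hanneke's recursion, and that branch is independent of data on which all other branches have a margin.

Several ingredients come from earlier work. Boosting a one-inclusion predictor to approximate partial functions is used in [3, 12], and reducing the labels to a short list is used in [7, 12]. Zou [28] proved a Rademacher bound of order $\sqrt{d/n}$ for binary partial classes by chaining; see also [4]. The case $k=1$ of Lemma 6 below is a statement of the same kind, and we do not claim it as new.

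Section 2 proves Theorem 4, and Section 3 proves Theorem 1. Section 4 gives the upper bound of Theorem 3, and Section 5 gives all lower bounds. Standard arguments are in the supplementary material.

## 2 A margin-based generalization bound for multiclass voters

We use two known facts. The first is a counting bound [15, 20], proved for completeness in the supplementary material.

**Lemma 1.** Let $V\subseteq\mathcal Y^n$.

(a) If each coordinate takes at most $p$ values on $V$ and $\mathrm{Nat}_\ell(V)\le N$ with $1\le N\le n$, then $|V|\le\ell^n(enp^{\ell+1}/N)^N$.

(b) If $V$ is an $\ell$-pseudo-cube, then $|V|\ge(\ell+1)^n$.

The second is the leave-one-out bound for the one-inclusion predictor. It follows from [25, Theorem 1] and the orientation argument given there, applied to each trace separately. It allows infinite label sets.

**Lemma 2** (Pabbaraju [25]). If $\mathrm{DS}_\ell(\mathcal F)\le M$, there is a rule $P$ mapping a finite labeled set $T$ and a point $x$ to a list $P(T,x)$ of at most $\ell$ labels, with the following property. Whenever $T$ is consistent with a member of $\mathcal F$, at most $M$ pairs $(x,y)\in T$ have $y\notin P(T\setminus\{(x,y)\},x)$.

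We let $P$ repeat the known label on points of $T$. By symmetry, on $s$ i.i.d. samples labeled by a member of $\mathcal F$,
$$\text{the expected error of $P$ is at most } M/(s+1).\tag{4}$$

**Approximating partial functions.** The next lemma gives a random total function that has a good chance of being close to any given member of a partial class.

**Lemma 3.** Let $\mathcal F\subseteq([q]\cup\{\star\})^n$ have $\mathrm{Nat}_1(\mathcal F)\le d$. For every integer $t\ge1$ there is a distribution $\pi_t$ on $[q]^n$ such that every $f\in\mathcal F$ satisfies
$$\Pr_{g\sim\pi_t}\big[\,|\{i:f_i\ne\star,\ g_i\ne f_i\}|\le2^{-t}n\,\big]\ge p_t,\qquad\text{where }\ln(1/p_t)=O(dt^2).$$

*Proof.* By Lemma 1, a $1$-pseudo-cube of dimension $r\ge d$ in a trace of $\mathcal F$ satisfies $2^r\le(erq^2/d)^d$. So $\mathrm{DS}_1(\mathcal F)\le M$ for an integer $1\le M=O(d)$. Let $s=30M$, and let $P$ be the rule of Lemma 2 with $\ell=1$.

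Draw $t$ independent uniform tuples from $([n]\times[q])^s$. Let $b_1,\dots,b_t\in[q]^n$ be the predictions of $P$ trained on them, completed arbitrarily where undefined. Let $\pi_t$ be the law of their coordinatewise plurality $g$.

Fix $f$ and let $A=\{i:f_i\ne\star\}$. We may assume $|A|>2^{-t}n$. After $j<t$ rounds, give $i\in A$ weight $16^{e_j(i)}$, where $e_j(i)$ counts the mistakes of $b_1,\dots,b_j$ at $i$. Let $Q_j$ be the normalized weights. Then $Q_j(i)\le16^{j}/|A|\le32^t/(16n)$.

Call the next tuple *good* if $b_{j+1}$ has error at most $1/15$ under $Q_j$. By (4) and Markov's inequality, a tuple drawn from $Q_j^s$ and labeled by $f$ is good with probability at least $1/2$. Its density with respect to a uniform tuple is at most $(32^tq/16)^s$. A uniform tuple is therefore good with probability at least $(32^tq)^{-s}$, and all $t$ tuples are good with probability at least $p_t=(32^tq)^{-st}$.

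In that event each round at most doubles the total weight, which ends at no more than $2^tn$. Every coordinate where $g$ errs has final weight at least $16^{t/2}=4^t$. So there are at most $2^{-t}n$ such coordinates. ∎

This gives a Rademacher bound in which the size of the class enters only additively, provided each $\star$ is penalized.

**Lemma 4.** Let $\mathcal F$ be as in Lemma 3, with $|\mathcal F|\le e^L$ and $L\ge1$. For all $w\in[0,1]^n$, all $\lambda\in(0,1]$ and uniform $\sigma\in\{-1,1\}^n$,
$$\mathbb E\max_{f\in\mathcal F}\sum_iw_i\big(\sigma_i\mathbf 1[f_i=1]-\lambda\mathbf 1[f_i=\star]\big)=O\big(\sqrt{dn}+L/\lambda\big).$$

*Proof.* The left side is convex in $w$, so we may take $w\in\{0,1\}^n$. After deleting coordinates, we may take all $w_i=1$.

Let $\bar f$ be the indicator vector of $\{i:f_i=1\}$ and let $u(f)$ be the number of stars in $f$. For $1\le t\le T=\lceil\log_2n\rceil$, let $N_t$ be a maximal subset of $\{\bar f:u(f)\le2^{-t}n\}$ whose pairwise Hamming distances exceed $4\cdot2^{-t}n$. The balls of radius $2\cdot2^{-t}n$ around its members are disjoint. By Lemma 3, each contains $\bar g$ with probability at least $p_t$ when $g\sim\pi_t$. Hence $|N_t|\le1/p_t$. Put $N_0=\{0\}$.

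Let $t(f)$ be the largest $t\le T$ with $u(f)\le2^{-t}n$. Then $2^{-t(f)}n\le2u(f)+1$. For each $0\le t\le t(f)$ choose $g_t\in N_t$ within distance $4\cdot2^{-t}n$ of $\bar f$. We have
$$\langle\sigma,\bar f\rangle-\lambda u(f)=\sum_{t=1}^{t(f)}\langle\sigma,g_t-g_{t-1}\rangle+X_f,\qquad X_f=\langle\sigma,\bar f-g_{t(f)}\rangle-\lambda u(f).$$
At level $t$ there are $e^{O(dt^2)}$ possible increments, each of squared norm at most $12\cdot2^{-t}n$. By Massart's lemma, the expected maximum of their inner products with $\sigma$, together with zero, is $O(t2^{-t/2}\sqrt{dn})$. These terms sum to $O(\sqrt{dn})$.

Finally, $\|\bar f-g_{t(f)}\|^2\le8u(f)+4$. With $\beta=\lambda/4$ this gives
$$\mathbb Ee^{\beta X_f}\le\exp\big(\beta^2(4u(f)+2)-\beta\lambda u(f)\big)\le e.$$
Hence $\mathbb E\max_fX_f\le4(L+1)/\lambda$. ∎

### 2.1 Relating the margin to the out-of-sample error

We now prove Theorem 4. Say that $\mu$ *fails* at $x$ if the event in (3) holds, and let $t=\lceil1/\gamma\rceil$.

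**Ghost sample.** Let $S'\sim\mathcal D^m$ be independent of $S$. If $m\ge8/\eta$, a fixed voter violating (3) fails on at least $\eta m/2$ points of $S'$ with probability at least $1/2$. It thus suffices to bound by $\delta/2$ the probability of the following event $E$: some voter has margin $\gamma$ on $S$ and fails on at least $\eta m/2$ points of $S'$.

Condition on a sequence $X$ of $m$ pairs $(x_i,x_i')$. Independent signs $\sigma_i$ decide which point of each pair joins $S$, with $\sigma_i=1$ meaning $x_i$.

At each point $x$ of $X$, rename $c(x)$ as $1$, the labels of $Z(x)$ as distinct elements of $\{2,\dots,q\}$, and all other labels as $\star$. This turns $\mathcal H$ into a class $\mathcal F\subseteq([q]\cup\{\star\})^{2m}$ with $\mathrm{Nat}_1(\mathcal F)\le d$. We have $|\mathcal F|\le e^L$, where
$$L=d\ln(2emK^2/d)\qquad\text{or}\qquad L=qd_{\rm G}\ln(2em/d_{\rm G}),$$
according to which term attains the minimum in $\Lambda$. The first bound is Lemma 1(a). The second is the Sauer–Shelah lemma applied to each of the $q$ names.

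Since $m\ge\alpha\Lambda$,
$$t\sqrt{dm}+tL=O(m/\sqrt\alpha).\tag{5}$$
For the first choice of $L$, use $\ln(2em/d)\le\sqrt{2em/d}$. For the second, use that $\ln(2eu)/u$ is decreasing for $u\ge1$ and that $m/d_{\rm G}\ge\alpha\gamma^{-1}\ln(1/\gamma)$.

**Sketching the stray weights.** A *sketch* is a tuple $\theta=(f_1,\dots,f_t)\in\mathcal F^t$. It defines
$$\rho_x=\frac{1+|\{j:f_j(x)=\star\}|}{t},\qquad \varphi_x(\mu)=\min\left\{1,\ \frac{8q\,\big(1/q+\gamma-\mu_x(c(x))\big)_+}{\rho_x}\right\}.$$
Let $\mathcal M_\theta$ be the set of voters with $\sum_{x\in X}r_x(\mu)/\rho_x\le8m$, where the sum runs over all $2m$ points. None of these objects depends on $\sigma$.

Suppose $\mu$ witnesses $E$, and draw the members of $\theta$ independently from $\mu$. The number $N$ of stars at $x$ is binomial with parameters $t$ and $r=r_x(\mu)$, and $r\,\mathbb E[1/(1+N)]\le1/(t+1)$. Therefore
$$\mathbb E[r/\rho_x]\le1\qquad\text{and}\qquad\mathbb E\rho_x\le\gamma+r.$$
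By Markov's inequality, $\mu\in\mathcal M_\theta$ with probability at least $3/4$. By two more applications, with probability at least $1/2$, at least half of the failure points in $S'$ have $\rho_x\le4(\gamma+r_x(\mu))$. Some sketch has both properties.

At each such failure point,
$$1/q+\gamma-\mu_x(c(x))\ge\gamma+r_x(\mu)/(2q)\ge\rho_x/(8q),$$
so $\varphi_x(\mu)=1$. On $S$ we have $\varphi_x(\mu)=0$. Thus $E$ implies that for some $\theta$,
$$\Phi_\theta:=\sup_{\mu\in\mathcal M_\theta}\sum_i\sigma_i\big(\varphi_{x_i'}(\mu)-\varphi_{x_i}(\mu)\big)\ge\eta m/4.$$

**A fixed sketch.** Fix $\theta$ with $\mathcal M_\theta\neq\emptyset$, and let $\lambda=\eta/(2048q)$. We use in turn the contraction inequality, the definition of $\mathcal M_\theta$ together with linearity in $\mu$, and Lemma 4 with $w_i=1/(t\rho_{x_i})$:
$$\begin{aligned}
\mathbb E\sup_{\mu\in\mathcal M_\theta}\sum_i\sigma_i\varphi_{x_i}(\mu)
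&\le8q\,\mathbb E\sup_{\mu\in\mathcal M_\theta}\sum_i\frac{\sigma_i\,\mu_{x_i}(c(x_i))}{\rho_{x_i}}\\
&\le64q\lambda m+8q\,\mathbb E\max_{f\in\mathcal F}\sum_i\frac{\sigma_i\mathbf 1[f(x_i)=1]-\lambda\mathbf 1[f(x_i)=\star]}{\rho_{x_i}}\\
&\le\eta m/32+O\big(t\sqrt{dm}+tL/\lambda\big).
\end{aligned}$$
The same bound holds for the points $x_i'$. For large $\alpha$, (5) gives $\mathbb E\Phi_\theta\le\eta m/8$ and $tL\le\eta^2m/256$.

Changing one sign changes $\Phi_\theta$ by at most $2$. McDiarmid's inequality therefore gives $\Pr[\Phi_\theta\ge\eta m/4]\le e^{-\eta^2m/128}$. There are at most $e^{tL}$ sketches, so $\Pr[E]\le e^{-\eta^2m/256}$, which is at most $\delta/2$ for large $\alpha$. This proves Theorem 4. ∎

## 3 Weak to strong learning by reweighting

The booster trains voters by multiplicative weights [18]. The guarantee is standard and is proved in the supplementary material.

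**Lemma 5.** Given a labeled sample $C$, a voter with margin $\gamma/2$ on $C$ can be computed with $\lceil2\gamma^{-2}\ln(2|C|)\rceil$ calls to the weak learner.

Let $b=4q$. By discarding samples, at the cost of a constant factor, we assume that $m$ is a power of $b+1$. Samples are treated as sequences.

> **Algorithm 1: Sub-Sample$(A,B)$** (after Hanneke [19])
> 1. If $|A|=1$, return the single sub-sample $A\cup B$.
> 2. Split $A$ into consecutive parts $A_0,\dots,A_b$ of equal size.
> 3. For $i=1,\dots,b$, let $B_i=B\cup\bigcup_{j\notin\{0,i\}}A_j$.
> 4. Return all sub-samples produced by the calls Sub-Sample$(A_0,B_i)$.

> **Algorithm 2: Boosting with elimination**
> 1. Apply Lemma 5 to every member of Sub-Sample$(S,\emptyset)$, obtaining a family $\mathcal V$ of voters.
> 2. To predict at $x$, start from all labels that have positive weight at $x$ in some voter.
> 3. While more than $k$ labels remain, pick any $q$ of them. Each voter marks one of these to which it gives the least weight at $x$. Delete a label with the most marks.
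> 4. Output the remaining labels.

There are at most $m$ sub-samples, so training and prediction take polynomial time.

### 3.1 Proof of the sample complexity bound

At a point $x$, a voter $\mu$ *supports* the empty set if $\mu_x(c(x))\le1/(2q)$. Otherwise it supports every set $Z$ of exactly $k$ wrong labels with $\mu_x(y)\ge\mu_x(c(x))$ for all $y\in Z$.

A voter supports at most $4^q$ sets, since fewer than $2q$ labels have weight above $1/(2q)$. Moreover, if $\mu$ supports $Z(x)$, then the event in (3) holds at $x$. For the empty set this follows from $r_x(\mu)\le1$. For a $k$-set it follows from $q\mu_x(c(x))\le1-r_x(\mu)$.

A set is a *threat* for a family $\mathcal V$ at $x$ if at least a $1/(2q)$ fraction of $\mathcal V$ supports it. There are at most $J=2q4^q$ threats at any point. Let $\Gamma(\mathcal V)$ be the set of points that have a threat.

Algorithm 2 is correct at every $x\notin\Gamma(\mathcal V)$. Indeed, the empty set is not a threat, so $c(x)$ is among the initial labels. In a round on $\{c(x)\}\cup Z$, a voter that marks $c(x)$ supports either $\emptyset$ or $Z$. So $c(x)$ receives less than a $1/q$ fraction of the marks and is not deleted.

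It remains to bound $\mathcal D(\Gamma(\mathcal V))$. Set
$$\kappa=1+\ln(b(J+2)),\qquad\eta=\frac1{4qb(b+1)J\kappa}.$$
Halving $\gamma$ multiplies $\Lambda$ by at most $4$. So there is an $\alpha\ge1$ such that Theorem 4 holds for this $\eta$ and margin $\gamma/2$ once the sample has size $\alpha(\Lambda+\ln(1/\delta))$. Put $\beta=8\alpha/(J\eta)$.

We prove the following by induction on $m$. For every fixed $B$ labeled by $c$ and every $\delta$, the voters $\mathcal V$ trained on Sub-Sample$(A,B)$ with $A\sim\mathcal D^m$ satisfy, with probability at least $1-\delta$,
$$\mathcal D(\Gamma(\mathcal V))\le\beta\,\frac{\Lambda+\ln(1/\delta)}m.\tag{6}$$
Theorem 1 follows by taking $B=\emptyset$.

For $m=1$ the bound exceeds $1$. For $m>1$, let $\mathcal V_i$ be the voters of the $i$-th recursive call and $\Gamma_i=\Gamma(\mathcal V_i)$. Put
$$\delta'=\frac{\delta}{b(J+2)},\qquad\Lambda'=\Lambda+\ln(1/\delta')\le\kappa(\Lambda+\ln(1/\delta)),\qquad\tau=\frac{(b+1)\Lambda'}m.$$
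Fix $i$. By induction, conditionally on $B_i$, we have $\mathcal D(\Gamma_i)\le\beta\tau$ except with probability $\delta'$.

Now condition on $\mathcal V_i$, which is independent of $A_i$. List its threats at each $x\in\Gamma_i$ as $Z_1(x),\dots,Z_J(x)$, with repetitions if needed. Suppose that $\mathcal D(\Gamma_i)\ge8\alpha\tau$. By a Chernoff bound, $A_i$ contains at least $\alpha\Lambda'$ points of $\Gamma_i$, except with probability $e^{-\alpha\Lambda'}\le\delta'$. Given their number, these points are i.i.d. from $\mathcal D(\cdot\mid\Gamma_i)$. Every voter from another branch has margin $\gamma/2$ on them.

Apply Theorem 4 to this conditional distribution, once for each $Z_j$. Except with a further probability $J\delta'$, every voter $\mu$ from another branch satisfies
$$\Pr_{x\sim\mathcal D}[\mu\text{ supports a threat for }\mathcal V_i\text{ at }x]\le J\eta\beta\tau.\tag{7}$$
If instead $\mathcal D(\Gamma_i)<8\alpha\tau=J\eta\beta\tau$, then (7) is immediate. So (7) holds for all $i$ with probability at least $1-\delta$.

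Let $Z$ be a threat for $\mathcal V$ at $x$. The branches have equal size, so $Z$ is a threat for some $\mathcal V_i$. Its supporters outside that branch form at least a $1/(2q)-1/b=1/(4q)$ fraction of $\mathcal V$. Summing (7) over $i$ and averaging over the voters gives
$$\mathcal D(\Gamma(\mathcal V))\le4qb\,J\eta\beta\tau=\frac{\beta\Lambda'}{\kappa m},$$
which implies (6). ∎

## 4 Weak to strong learning with a known base class

Let $\mathcal W$ be the class of partial functions $v$ with finite domain such that, for every distribution on that domain, some $h\in\mathcal H$ agrees with $v$ with probability at least $1/q+\gamma$. This class is closed under restriction and contains every finite restriction of the target. We bound its two dimensions in turn.

**Lemma 6.** $\mathrm{Nat}_k(\mathcal W)=O(d\gamma^{-2})$.

*Proof.* Suppose a trace of $\mathcal W$ contains a product of $n$ sets of size $q$. Rename each set as $[q]$ and all other labels as $\star$. Then $\mathcal H$ becomes a class $\mathcal F$ as in Lemma 3. Every $y\in[q]^n$ agrees with some $f_y\in\mathcal F$ on a set $A$ of at least $(1/q+\gamma)n$ coordinates.

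Let $T=\lceil\log_2(2/\gamma)\rceil$. For $1\le t\le T$, let $N_t$ consist of $\lceil(t+2)/p_t\rceil$ independent draws from $\pi_t$. Let $N_0=\{g_0\}$ for a fixed $g_0\in[q]^n$. Put $L_t=\ln(|N_{t-1}||N_t|)+t+2=O(dt^2)$. Draw $y$ uniformly and independently, and write $E(g)=\{i:g_i=y_i\}$. Consider three events:

1. For each $t$, some $g_t\in N_t$ has $|A\setminus E(g_t)|\le2^{-t}n$.
2. For all $t$, $g\in N_{t-1}$ and $g'\in N_t$, the numbers $u=|E(g')\setminus E(g)|$ and $v=|E(g)\setminus E(g')|$ satisfy $u-v\le\sqrt{2(u+v)L_t}$.
3. $|E(g_0)|\le n/q+\sqrt n$.

The first fails with probability at most $\sum_{t\ge1}e^{-t-2}<0.1$ by Lemma 3. The same bound holds for the second by Hoeffding's inequality, because given $u+v$, the difference $u-v$ is a sum of $u+v$ independent signs. The third fails with probability at most $1/4$ by Chebyshev's inequality. Fix an outcome in which all three hold.

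Write $E_t=E(g_t)$, and let $t^*\le T$ be the first $t$ with $|E_t|\ge|A|-\gamma n/2$. For $1\le t\le t^*$ we have $|E_{t-1}|<|A|$, and therefore
$$|E_{t-1}\setminus A|\le|A\setminus E_{t-1}|\le2^{1-t}n.$$
It follows that $v=|E_{t-1}\setminus E_t|\le|E_{t-1}\setminus A|+|A\setminus E_t|\le3\cdot2^{-t}n$. Solving the inequality in event 2 gives $|E_t|-|E_{t-1}|=u-v\le2L_t+2\sqrt{vL_t}$. Summing,
$$\frac{\gamma n}2\le\sqrt n+\sum_{t=1}^T\Big(2L_t+2\sqrt{3\cdot2^{-t}nL_t}\Big)=O\big(dT^3+\sqrt{dn}\big).$$
Since $T^3=O(1/\gamma)$, we get $n=O(d\gamma^{-2})$. ∎

**Lemma 7.** If $\mathrm{Nat}_k(\mathcal W)\le N$ with $N\ge1$, then $\mathrm{DS}_k(\mathcal W)=O(N+d_{\rm DS})$.

*Proof.* Let $V$ be a $k$-pseudo-cube in a trace of $\mathcal W$ on $n$ points, which we identify with $[n]$. Let $s=2d_{\rm DS}$ and assume $n\ge s+N$. Let $P$ be the rule of Lemma 2 for $\mathcal H$ with $\ell=1$. Choose a constant $\eta\in(0,1)$ with $\eta\ln(eq/\eta)\le\frac12\ln(q/k)$, and put $p=\lceil2q\ln(1/\eta)\rceil$.

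Take $v\in V$ and a nonempty $R\subseteq[n]$. Some $h\in\mathcal H$ agrees with $v$ on a set $A\subseteq R$ of size at least $|R|/q$. By (4), there is an $I\subseteq A$ with $|I|\le s$ such that $P(v|_I,\cdot)$ predicts $v$ on at least half of $A$.

Repeat this $p$ times, taking $R$ to be the coordinates not yet predicted correctly. We obtain sets $I_1,\dots,I_p$ of size at most $s$ and a leftover set $U$ of size at most $\eta n$ such that
$$v_i\in\bigcup_{j\le p}P(v|_{I_j},i)\qquad\text{for all }i\notin U.\tag{8}$$
There are at most $B=(en/s)^{sp}(e/\eta)^{\eta n}$ tuples $(I_1,\dots,I_p,U)$. So one tuple serves a set $V'\subseteq V$ with $|V'|\ge|V|/B$. Let $I=U\cup I_1\cup\dots\cup I_p$.

Partition $V$ according to $v|_I$. Each part $F$ is a $k$-pseudo-cube on the remaining coordinates, so $|F|\ge q^{n-\eta n-sp}$ by Lemma 1(b). Some part has $|V'\cap F|\ge|F|/B$. By (8), each coordinate takes at most $p$ values on $V'\cap F$. Lemma 1(a) now gives
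$$q^{n-\eta n-sp}\le B\,k^n(enp^q/N)^N.$$
Taking logarithms and using the choice of $\eta$,
$$\frac12\ln\frac qk\le\frac{sp}n\ln\frac{eqn}s+\frac Nn\ln\frac{ep^qn}N.$$
The right side tends to zero as $n/(s+N)\to\infty$. Hence $n=O(s+N)$. ∎

The last step is the prefix aggregation of Aden-Ali et al. [1], in its list form [25]. A proof is in the supplementary material.

**Lemma 8.** If $\mathrm{DS}_k(\mathcal W)\le M$, there is a strong learner with sample complexity $O((M+1+\ln(1/\delta))/\varepsilon)$ for all concepts whose finite restrictions lie in $\mathcal W$.

Lemmas 6, 7 and 8 prove the upper bound in Theorem 3.

## 5 Lower bounds

Assume the parameters are as in Theorem 2, with $\alpha$ sufficiently large. In particular, $\gamma$ is small and $d$ is large. It suffices to prove each additive term separately. All our instances have a finite domain and rely on the following standard lemma, proved in the supplementary material.

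**Lemma 9.** Let $c$ be uniform in a $k$-pseudo-cube on $n\ge2$ points, and let $\varepsilon,\delta\le1/(8q^2)$. Consider learners whose only information about $c$ is $m$ labeled samples.

(a) If $m\le(n-1)/(16q\varepsilon)$, some distribution forces error above $\varepsilon$ with probability at least $1/(4q)$.

(b) If $m<\ln(1/\delta)/(8\varepsilon)$, some distribution forces error above $\varepsilon$ with probability greater than $\delta$.

**The terms $d\gamma^{-2}$ and $\ln(1/\delta)$.** These follow from Lemma 9 and the next lemma, since all three dimensions are at most $\log_2|\mathcal H|$. Binary versions appear in [5, 13, 23]. The proof is in the supplementary material.

**Lemma 10.** For some $n=\Omega(d\gamma^{-2})$, there is an $\mathcal H\subseteq[q]^n$ with $|\mathcal H|\le2^d$ such that every $c\in[q]^n$ has a $(k,\gamma)$-weak learner with base class $\mathcal H$.

**The term $d\gamma^{-1}\ln K$.** Here the weak learner gains its advantage by memorizing part of its input. Extra labels keep the Natarajan dimension small, as in the examples of [14].

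We may assume $K\ge2q$, since otherwise the term is $O(d\gamma^{-2})$. Put
$$B=\lfloor1/(2\gamma)\rfloor,\qquad d'=\lfloor d/12\rfloor,\qquad\ell=\lfloor\log_2(K-q)\rfloor.$$
The domain has $B$ blocks, each made of $d'$ groups, and each group is a copy of $[\ell]$. Its size is $n=Bd'\ell=\Omega(d\gamma^{-1}\ln K)$. We use the labels $[q]$ and one further label $\ast_I$ for each $I\subseteq[\ell]$.

For $c\in[q]^n$, the class $\mathcal H_c$ has one hypothesis for each block, each subset $T$ of that block and each $y\in[q]$. This hypothesis equals $y$ outside the block and equals $c$ on $T$. At any other point of the block it equals $\ast_I$, where $I$ is the intersection of $T$ with the group of that point.

Given $Q$, the weak learner picks the heaviest block, lets $T$ be the support of $Q$ in it, and picks the best $y$ outside it. Its accuracy is at least $1/q+(1-1/q)/B\ge1/q+\gamma$. Its answer is determined by its input, so a reweighting booster learns nothing about $c$ beyond the sample. By Lemma 9(a) for the cube $[q]^n$, the booster needs $\Omega(n/\varepsilon)$ samples for some $c$.

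It remains to show $\mathrm{Nat}_1(\mathcal H_c)\le d$. Suppose the trace on a set $X$ contains a product of label pairs. If $X$ had points in four different blocks, we could choose different labels on the first two and different labels on the last two. No hypothesis does this, since each is constant outside one block. So $X$ meets at most three blocks.

Suppose $X$ has $z$ points in one block, with $z_j$ in group $j$. Hypotheses belonging to other blocks realize at most two of the $2^z$ required patterns. For the others, the pattern in group $j$ either equals $c$ or contains a label $\ast_I$, which determines it. At most $2z_j$ such labels occur in the pairs. Hence
$$2^z\le2+\prod_j(1+2z_j)\le2+(1+2z/d')^{d'}.$$
Since $1+2u\le\frac9{16}2^u$ for $u\ge4$, this forces $z<4d'$. Thus $|X|<12d'\le d$, which proves the first part of Theorem 2.

**The term $d_{\rm G}\gamma^{-1}\ln(1/\gamma)$.** We start from noisy copies of the target, as in Freund's lower bound [17]. We then erase just enough correct labels to make the copies uninformative outside the sample. Put
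$$z=d_{\rm G},\quad\tau=4\gamma,\quad R=2^{\lfloor d/2\rfloor},\quad M=\lceil\gamma^{-z/80}\rceil,\quad n=\left\lfloor\frac{z\ln(1/\gamma)}{1280q\gamma}\right\rfloor.$$
Draw $c$ uniformly from $[q]^n$. Draw $R$ independent vectors $b\in[q]^n$ in which each coordinate independently copies $c$ with probability $\tau$ and is otherwise uniform. A coordinate is then correct with probability $a=\tau+(1-\tau)/q\ge1/q+2\gamma$.

For each $b$, draw $M$ independent sets $U$, each containing every correct coordinate of $b$ independently with probability $\tau/a\le q\tau$. Let $h_{b,U}$ equal $b$ outside $U$. On $U$ it takes a private label determined by the indices of $b$ and $U$. The class $\mathcal H$ consists of these $RM$ hypotheses and $c$. Whatever $c$ is, each coordinate of a given $h_{b,U}$ is independently private with probability $\tau$ and otherwise uniform on $[q]$.

*Natarajan dimension.* Consider a product of $j$ label pairs. At most $R+1$ of its realized patterns avoid private labels, and at most $2j$ use one. If all are realized, then $2^j\le R+1+2j$, so $j\le d$.

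*Graph dimension.* For a set $X$ of $z$ points, call $U$ heavy if $|U\cap X|\ge z/20$. Given $c$ and the vectors $b$, the sets are heavy independently, each with probability at most $2^z(q\tau)^{z/20}\le\gamma^{z/40}\le1/(RM)$. Let $s=2^{\lfloor z/2\rfloor}$. Except with probability $n^z/s!$, every $X$ has fewer than $s$ heavy sets. This probability tends to zero as $\alpha$ grows, because $\ln n=O(z)$.

In that event, fix $X$ and a reference function $f$. At most $z$ hypotheses have their private label in $f(X)$. Every other $h_{b,U}$ agrees with $f$ exactly on $\{x\in X:b_x=f(x)\}\setminus U$. So the number of agreement sets is at most $R(20e)^{z/20}+s+z+1<2^z$, and the graph dimension is below $z$.

*The weak learner.* Let $w=\lceil2^{d/20}\rceil$. Given $Q$, the weak learner tries up to $w$ uniformly random indices until it finds a vector $b$ of accuracy at least $1/q+\gamma$. It returns $h_{b,U}$ for the first of the $M$ sets $U$ that avoids the support of $Q$. If either search fails, it returns $c$. Its answer is thus always valid.

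Compare this with an ideal process in which every try generates a fresh vector $b$ and fresh sets $U$. Over at most $w$ calls, the two processes can be coupled to agree unless an index repeats, which has probability at most $w^4/R$.

A fresh $b$ is accepted with probability at least $\gamma$, since its expected accuracy is at least $1/q+2\gamma$. Each $U$ avoids the support with probability at least $(1-q\tau)^n\ge M^{-1/2}$. So some search fails with probability at most $w(e^{-\gamma w}+e^{-\sqrt M})$. As $d\ge\alpha\ln(1/\gamma)$, all the exceptional probabilities, including that for the graph dimension, total at most $1/(8q)$ for large $\alpha$.

In the ideal process, the searches inspect only coordinates in the support of $Q$. The other coordinates of the selected $h_{b,U}$ keep their original law, which does not depend on $c$. Successful calls can therefore be simulated from the sample alone. By Lemma 9(a), if $m\le(n-1)/(16q\varepsilon)$, then with probability at least $1/(8q)>\delta$ the class has the required dimensions and the booster's error exceeds $\varepsilon$. Fixing a suitable pair $(c,\mathcal H)$ proves the second part of Theorem 2.

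**The term $d_{\rm DS}$.** Brukhim et al. [7] constructed a class with Natarajan dimension $1$ and infinite DS-dimension. So for $n=d_{\rm DS}$ there is a $1$-pseudo-cube on $n$ points with Natarajan dimension $1$. Let $\mathcal H$ be the union of $k$ copies of it on the same points, with disjoint label sets. Hypotheses from different copies share no label, so $\mathrm{Nat}_1(\mathcal H)=1$. Clearly $\mathrm{DS}_1(\mathcal H)\le n$.

Form a concept by choosing one hypothesis from each copy and, at each point, following one of these $k$ hypotheses. Under any distribution, one of them has accuracy at least $1/k\ge1/q+\gamma$. These concepts form a $k$-pseudo-cube: at point $i$ we can switch to one of the other $k-1$ copies, or replace the hypothesis in use by its neighbor in coordinate $i$. Lemma 9(a) gives the bound $\Omega(d_{\rm DS}/\varepsilon)$ and completes the proof of Theorem 3. ∎

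## 6 Conclusion

We determined the sample complexity of weak to strong learning with many labels, up to constant factors, both for reweighting boosters and for learners that know the base class. In both models, only the Natarajan dimension is multiplied by $\gamma^{-2}$. For two labels our bounds coincide with those of Larsen and Ritzert.

Some questions remain. We treated the list size $k$ as a constant, and the right dependence on it is open. Our lower bounds assume $d=\Omega(\ln(1/\gamma))$, and some such assumption is already needed for two labels [2]. Finally, we proved that the factor $\ln(1/\gamma)$ next to the graph dimension is necessary only for boosters making at most $2^{d/20}$ calls. We do not know whether more calls can remove it.

## Supplementary material

### A Proofs of the standard lemmas

**Proof of Lemma 1.** For (a), let $V'$ be the projection of $V$ to the first $n-1$ coordinates. For each set $Y$ of $\ell+1$ values of the last coordinate, let $V_Y\subseteq V'$ contain the vectors that extend to $V$ by every value in $Y$. A nonempty $V_Y$ has $\mathrm{Nat}_\ell(V_Y)\le N-1$. Since $j\le\ell+\binom j{\ell+1}$ for all $j$, we have $|V|\le\ell|V'|+\sum_Y|V_Y|$. Induction gives
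$$|V|\le\ell^n\sum_{j\le N}\binom njp^{(\ell+1)j},$$
which implies the claim.

For (b), the last coordinate takes at least $\ell+1$ values, and each slice is an $\ell$-pseudo-cube. Induct on $n$. ∎

**Proof of Lemma 5.** Let $a=1/q+\gamma$ and $T=\lceil2\gamma^{-2}\ln(2|C|)\rceil$. Start with weight $1$ on each sample. In each of $T$ rounds, call the weak learner on the normalized weights, and multiply the weight of each correctly classified sample by $e^{-2\gamma}$. By Hoeffding's lemma, the total weight is multiplied by at most $e^{-2\gamma a+\gamma^2/2}$ per round.

Let $\mu$ be uniform on the $T$ hypotheses. Every $x\in C$ has $e^{-2\gamma T\mu_x(c(x))}\le|C|e^{-2\gamma aT+\gamma^2T/2}$. Hence
$$\mu_x(c(x))\ge a-\gamma/4-\frac{\ln|C|}{2\gamma T}\ge1/q+\gamma/2.\qquad∎$$

**Proof of Lemma 8.** Assume $m$ is even. Let $P$ be the rule of Lemma 2 for $\mathcal W$ with $\ell=k$. For $m/2<t\le m$, train $P$ on the first $t-1$ samples. Let $e_t$ be its error under $\mathcal D$, and let $\xi_t$ indicate a mistake on sample $t$.

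Condition on the multiset of the first $t$ samples and on all later samples. This determines $\xi_{t+1},\dots,\xi_m$, and by Lemma 2 it leaves $\xi_t=1$ with probability at most $M/t\le2M/m$. Hence $\mathbb E\,2^{\sum\xi_t}\le e^M$.

Conditioning instead on the first $t-1$ samples, the expectation of $2^{-\xi_t}$ is at most $\exp(-e_t/2)$. Hence $\mathbb E[2^{-\sum\xi_t}\exp(\sum e_t/2)]\le1$. By Cauchy–Schwarz, $\mathbb E\exp(\sum e_t/4)\le e^{M/2}$. So $\sum e_t\le2M+4\ln(1/\delta)$ with probability at least $1-\delta$.

Output the labels that occur in more than a $k/q$ fraction of the $m/2$ lists. There are at most $k$ of them. If $c(x)$ is not among them, at least a $1/q$ fraction of the lists miss it. The error is therefore at most $(2q/m)\sum e_t$. ∎

**Proof of Lemma 9.** Given all other labels, the label of a point is uniform on at least $q$ values. So a list misses the label of an unseen point with probability at least $1/q$.

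For (a), spread mass $8q\varepsilon$ uniformly over $n-1$ points and put the rest on the remaining point. Each of the $n-1$ points is unseen with probability at least $1/2$, so the expected fraction of them that are missed is at least $1/(2q)$. With probability at least $1/(4q)$, this fraction is at least $1/(4q)$, and then the error is at least $2\varepsilon$.

For (b), put mass $2\varepsilon$ on one point and the rest on another. The first point is unseen and missed with probability at least $(1-2\varepsilon)^m/q\ge e^{-4\varepsilon m}/q>\sqrt\delta/q\ge\delta$. ∎

**Proof of Lemma 10.** Let $n=\lfloor\beta d\gamma^{-2}\rfloor$ for a small constant $\beta$. For large $\alpha$ we have $n\ge1/\gamma$, so $j=\lceil(1/q+2\gamma)n\rceil\le(1/q+3\gamma)n$. A uniform vector agrees with a given $c$ in exactly $j$ coordinates with probability at least
$$\frac{\exp(-n\,\mathrm{KL}(j/n\,\|\,1/q))}{n+1}\ge\frac{e^{-18q\gamma^2n}}{n+1}=:p,$$
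where we used $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$.

Let $r=\lceil qn\gamma^{-2}\rceil$, and let $\mathcal H$ consist of $\lceil2r/p\rceil$ independent uniform vectors. Except with probability $e^{-r/4}\le e^{-2qn}$, at least $r$ of them agree with $c$ in exactly $j$ coordinates. The first $r$ such vectors are independent and uniform subject to this condition. By Hoeffding's inequality, at least a $1/q+\gamma$ fraction of them are correct at every coordinate, except with probability $ne^{-2qn}$.

Since $q^n(n+1)e^{-2qn}<1$, some $\mathcal H$ has this property for all $c$. Averaging then gives a hypothesis of accuracy at least $1/q+\gamma$ under every distribution. Finally,
$$\log_2|\mathcal H|=O(\beta d+\ln d+\ln(1/\gamma)),$$
which is at most $d$ when $\beta$ is small and $\alpha$ is large. ∎
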